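\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts,bm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section} \numberwithin{theorem}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bl}{\bm\lambda}
\newcommand{\bt}{\bm\theta}
\newcommand{\bx}{\bm x}

\begin{document}

\title{Likelihood ratio order relations among $k$-out-of-$n$ systems\\
from Weibull distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X^{\lambda}_{k:n}$ and $X^{\theta}_{k:n}$ be the $k$th order statistics of
two sets of independent Weibull variables with a common shape $0<\alpha\le1$ and
scale vectors $\bl$ and $\bt$, where $\bt$ majorizes $\bl$. We prove that they are
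likelihood ratio ordered, for every $k$ and $n$, if no $\theta_i$ lies strictly
between the smallest and the largest $\lambda_j$. No other way of interleaving $2n$
distinct parameters guarantees this conclusion for all $k$. We also find exactly
which interleavings guarantee it for parallel systems, and show that a given $\bt$
dominates every vector it majorizes if and only if it takes at most two values.
This settles the case $n>2$ left open by Torrado and Kochar. The reverse hazard
rate order is shown to hold for every $k$ with no condition on the interleaving.
\end{abstract}

\section{Introduction}

The effect of heterogeneity on order statistics has been studied since Pledger and
Proschan (1971) showed that spreading out the hazard rates of independent
exponential variables, in the sense of majorization, makes every order statistic
stochastically larger. Khaledi and Kochar (2006) give the version for Weibull
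variables with shape at most one. Much of the later work, surveyed by Kochar (2012)
and Balakrishnan and Zhao (2013), asks when the usual stochastic order in this
theorem can be replaced by a stronger one, and in particular by the likelihood ratio
order.

Fix $\alpha>0$, $n\ge2$ and $\bl\in(0,\infty)^n$, and consider independent lifetimes
$X_{\lambda_i}\sim W(\alpha,\lambda_i)$, that is,
\[
P(X_{\lambda_i}>t)=e^{-(\lambda_it)^\alpha},\qquad t>0,\quad i=1,\ldots,n .
\]
Their $k$th smallest value $X^\lambda_{k:n}$ is the lifetime of an
$(n-k+1)$-out-of-$n$ system, and $k=n$ gives the parallel system. Write
$F^\lambda_{k:n}$, $f^\lambda_{k:n}$ and
$r^\lambda_{k:n}=f^\lambda_{k:n}/F^\lambda_{k:n}$ for its distribution function,
density and reverse hazard rate. Given a second scale vector $\bt$, the question is
whether
\begin{equation}\label{ell}
\ell_k(t)=f^\theta_{k:n}(t)\big/f^\lambda_{k:n}(t)
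\end{equation}
is increasing in $t$.

For exponential parallel systems, Dykstra et al.\ (1997) proved that majorization
gives the reverse hazard rate order for every $n$, and the likelihood ratio order for
$n=2$. For $n=3$ even the hazard rate order can fail (Boland et al., 1994). When one
of the two samples is homogeneous, likelihood ratio comparisons were obtained by
Kochar and Xu (2007) for $k=n$ and by Zhao et al.\ (2009) for $k=2$. In that setting
Yu (2016) established the hazard rate order for all $k$, and asked about the likelihood
ratio order. Zhao and Balakrishnan (2012) treated parallel systems in the
multiple-outlier model, where each sample has only two parameter values. Torrado and
Kochar (2015) proved the likelihood ratio order under majorization for Weibull
parallel systems with $0<\alpha\le1$, both for $n=2$ and in the multiple-outlier
model, and left the general case $n>2$ as an open problem. Later sufficient conditions,
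again for parallel systems, are due to Kochar and Torrado (2015), Wang and Zhao (2016)
and Wang and Cheng (2022).

In this article both samples may be fully heterogeneous and $k$ is arbitrary. Call
$\bl$ \emph{nested} in $\bt$ if no $\theta_i$ lies strictly between $\min_j\lambda_j$
and $\max_j\lambda_j$. Our main result, Theorem \ref{main}, is that for nested vectors
and any $\alpha>0$,
\[
X^\lambda_{k:n}\le_{lr}X^\theta_{k:n}\ \text{ for all } k=1,\ldots,n
\quad\Longleftrightarrow\quad
\sum_{i=1}^n\theta_i^\alpha\le\sum_{i=1}^n\lambda_i^\alpha .
\]
Under majorization, nesting is automatic when $n=2$, when $\bl$ is constant, and in
the multiple-outlier model. These three classical cases thus have a common
explanation, which applies to all order statistics.

For $0<\alpha\le1$ we also show where such results stop. Among the ways of
interleaving $2n$ distinct parameters, the nested ones are the only ones under which
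majorization always orders all the order statistics in likelihood ratio, and we give
the corresponding classification for parallel systems (Theorem \ref{class}). The
vectors that dominate everything they majorize are exactly the multiple-outlier
vectors (Theorem \ref{outlier}). In the same range of $\alpha$, two things survive
under majorization alone: the reverse hazard rate order for every $k$ (Theorem
\ref{rh}), and the monotonicity of $\ell_n$ up to the sharp factor $n-1$ (Theorem
\ref{drop}).

Section \ref{sec:def} fixes the terminology. Section \ref{sec:pre} writes the
logarithmic derivative of the density as an expectation over a random set of failed
components and proves the inequalities we need for it. The comparisons are in Section
\ref{sec:main}.

\section{Basic definitions}\label{sec:def}

The words \emph{increasing} and \emph{decreasing} are used in the weak sense. Our
references for stochastic orders and majorization are Shaked and Shanthikumar (2007)
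and Marshall et al.\ (2011).

\begin{definition}
Let $X$ and $Y$ have distribution functions $F$ and $G$ and positive densities $f$ and
$g$ on $(0,\infty)$. We write $X\le_{rh}Y$ (reverse hazard rate order) if $G/F$ is
increasing, and $X\le_{lr}Y$ (likelihood ratio order) if $g/f$ is increasing.
\end{definition}

The likelihood ratio order implies the hazard rate and reverse hazard rate orders, and
each of these implies the usual stochastic order. Let $x_{(1)}\le\cdots\le x_{(n)}$ be
the ordered coordinates of a vector $\bx$, and let $\Sigma\bx$ be their sum.

\begin{definition}
We write $\bl\preceq^w\bt$ (weak majorization) if
$\sum_{i\le j}\lambda_{(i)}\ge\sum_{i\le j}\theta_{(i)}$ for $j=1,\ldots,n$, and
$\bl\preceq^m\bt$ (majorization) if in addition $\Sigma\bl=\Sigma\bt$.
\end{definition}

\begin{definition}
The vector $\bl$ is \emph{nested} in $\bt$ if no coordinate of $\bt$ belongs to the
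open interval $(\lambda_{(1)},\lambda_{(n)})$. If the $2n$ coordinates of $\bl$ and
$\bt$ are distinct, the \emph{arrangement} of the pair is the word in the letters
$\lambda$ and $\theta$ obtained by listing these coordinates in increasing order.
\end{definition}

If $X\sim W(\alpha,\lambda)$, then $X^\alpha$ is exponential with rate
$\lambda^\alpha$. The map $t\mapsto t^\alpha$ preserves the stochastic orders above, as
well as nesting. For $0<\alpha\le1$ it is increasing and concave, so that (Marshall et
al., 2011, Theorem 5.A.2)
\begin{equation}\label{power}
\bl\preceq^w\bt\ \Longrightarrow\
(\lambda_1^\alpha,\ldots,\lambda_n^\alpha)\preceq^w
(\theta_1^\alpha,\ldots,\theta_n^\alpha).
\end{equation}
We shall use these facts to reduce most proofs to $\alpha=1$.

Finally, we need a notion of negative dependence. Put $[n]=\{1,\ldots,n\}$.

\begin{definition}
A random subset $A$ of $[n]$ is \emph{negatively associated} if
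$\mathrm{Cov}\big(\varphi(A\cap D),\psi(A\setminus D)\big)\le0$ for every
$D\subset[n]$ and all increasing set functions $\varphi$ and $\psi$.
\end{definition}

A polynomial in $z_1,\ldots,z_n$ is \emph{stable} if it does not vanish when all the
$z_i$ have positive imaginary part. We use the following two known results.
\begin{description}
\item{(N1)} If $E\prod_{i\in A}z_i$ is stable, then $A$ is negatively associated
(Borcea et al., 2009, Theorem 4.9).
\item{(N2)} Let $A$ be negatively associated and of fixed size, with $0<P(n\in A)<1$.
Then there are a random set $A'\subset[n-1]$ and a random index
$I\in[n-1]\setminus A'$ such that $A'\cup\{n\}$ has the law of $A$ given $n\in A$, and
$A'\cup\{I\}$ has the law of $A$ given $n\notin A$.
\end{description}
For (N2), note that $A\setminus\{n\}$ is stochastically smaller given $n\in A$ than
given $n\notin A$. By the theorem of Strassen (1965) the two laws can be coupled by
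inclusion, and the sizes of the coupled sets differ by one.

\section{Preliminary results}\label{sec:pre}

For $t>0$ let
\[
y(t)=e^t-1,\qquad u(t)=\frac{t}{e^t-1},\qquad v(t)=t+u(t)=e^tu(t).
\]
The functions $u$ and $v$ are those of Lemmas 3.1 and 3.2 of Torrado and Kochar (2015),
with $\alpha=1$. Both are convex and tend to $1$ at $0$, and $u'<0<v'$. Since
$v'=1+u'$, we also have $v'<1$.

\begin{lemma}\label{phi}
For $c>1$ let $\phi_c=u\,(v-c)$. There is $t_c>0$ such that $\phi_c$ is increasing and
concave on $(0,t_c]$, and decreasing and positive on $[t_c,\infty)$.
\end{lemma}

\begin{proof}
From $tu'=u(1-v)$ and $tv'=v(1-u)$ we get
\[
\phi_c'(t)=-u'(t)\left[c-v(t)\Big(2-\frac{t}{v(t)-1}\Big)\right].
\]
By convexity, $(v(t)-1)/t$ increases from $1/2$ to $1$. Hence the square bracket
decreases from $c$ to $-\infty$; let $t_c$ be its zero. The claim follows because $-u'$
is positive and decreasing and $\phi_c(t)\to0$ as $t\to\infty$.
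\end{proof}

For a vector $\bm w$ and a set $A$ of indices we write
\[
w_A=\sum_{i\in A}w_i,\qquad w^A=\prod_{i\in A}w_i ,
\]
and $\bm w_{-i}$ denotes $\bm w$ without its $i$th coordinate. Let $e_j$ be the $j$th
elementary symmetric polynomial, with $e_0=1$ and $e_j=0$ for $j<0$, and let
$\Delta_j=e_j^2-e_{j-1}e_{j+1}$. By Newton's inequalities, $\Delta_j>0$ for $N$
positive variables and $0\le j\le N$. Differentiation then gives the familiar fact that
$e_j/e_{j-1}$ is increasing in each variable.

\begin{lemma}\label{incl}
Let $\bm w\in(0,\infty)^n$ with $w_1=\max_iw_i$. Let $B_j$ be a random $j$-subset of
$[n]$ with $P(B_j=B)$ proportional to $w^B$. Then $P(1\in B_j)$ is concave in
$j\in\{0,\ldots,n\}$.
\end{lemma}

\begin{proof}
Since $P(i\in B_j)=w_ie_{j-1}(\bm w_{-i})/e_j(\bm w)$, we have for $1\le j\le n$
\[
d_i(j):=P(i\in B_j)-P(i\in B_{j-1})
=\frac{w_i\,\Delta_{j-1}(\bm w_{-i})}{e_j(\bm w)\,e_{j-1}(\bm w)}>0,
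\qquad \sum_{i=1}^nd_i(j)=1 .
\]
Let $1\le j\le n-1$. It suffices to show that $\Delta_j/\Delta_{j-1}$ is increasing in
each variable. For then $d_i(j+1)/d_i(j)$ is smallest at $i=1$, and is therefore at
most $1$ there.

This is a special case of the monotonicity of ratios of Schur polynomials (Khare and
Tao, 2021), and it can be checked directly. As a function of one variable $z$, the
polynomial $\Delta_j$ equals
\[
P_j(z)=\Delta_j+z\,(e_je_{j-1}-e_{j+1}e_{j-2})+z^2\Delta_{j-1},
\]
where the coefficients are evaluated at the remaining variables. Expanding,
\[
P_j'P_{j-1}-P_jP_{j-1}'=(e_j+2ze_{j-1}+z^2e_{j-2})\,
\det\begin{pmatrix}e_{j-1}&e_j&e_{j+1}\\ e_{j-2}&e_{j-1}&e_j\\
e_{j-3}&e_{j-2}&e_{j-1}\end{pmatrix}.
\]
The Toeplitz matrix $(e_{s-r})_{r,s\ge0}$ is a product of nonnegative bidiagonal
matrices, one for each variable. By the Cauchy--Binet formula, the determinant is
nonnegative.
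\end{proof}

\begin{lemma}\label{na}
Let $\bm w,\bm c\in(0,\infty)^n$ and $0\le r<n$. A random $r$-subset of $[n]$ that takes
the value $A$ with probability proportional to $w^Ac_{A^c}$ is negatively associated,
and so is its complement.
\end{lemma}

\begin{proof}
Let $P$ be a homogeneous stable polynomial of positive degree with nonnegative
coefficients. If all the $z_i$ have positive imaginary part, the zeros of the
nonconstant polynomial $\tau\mapsto P(\bm z+\tau\bm c)$ lie in the open lower
half-plane. By the Gauss--Lucas theorem, $\sum_jc_j\partial_jP$ is stable. Starting from
$z_1\cdots z_n$ and differentiating repeatedly in the direction $(1,\ldots,1)$, we see
that $e_{r+1}$ is stable. Hence so is
$\sum_jc_j\partial_je_{r+1}(\bm z)=\sum_{|A|=r}z^Ac_{A^c}$. Now replace $z_i$ by
$w_iz_i$ and apply (N1). Negative association is preserved by taking complements.
\end{proof}

For the rest of this section fix $2\le k\le n$. For $\bx\in(0,\infty)^n$ put
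$y_i=y(x_i)$, $u_i=u(x_i)$ and $v_i=v(x_i)$. Choose a set $S\subset[n]$ of size $k-1$
and an index $J\notin S$ at random, with
\begin{equation}\label{law}
P(S,J)\ \propto\ y^Sx_J ,
\end{equation}
and define
\[
T=S\cup\{J\},\qquad V(\bx)=E\,v_S .
\]
For exponential components with rates $\bx$, this is the law of the set $S$ of earlier
failures and of the failing component $J$, given that the $k$th failure occurs at time
$1$. We have
\[
P(S)\propto y^Sx_{S^c},\qquad P(T)\propto y^Tu_T,\qquad
P(J=j\mid T)=u_j/u_T\quad(j\in T).
\]
Lemma \ref{na}, applied to $S$ and to $T^c$, shows that $S$ and $T$ are each negatively
associated. This remains true if the $y_i$ in (\ref{law}) are arbitrary positive
numbers and $u_i=x_i/y_i$.

The density of the $k$th failure time is
\begin{equation}\label{dens}
f(t)=e^{-t\Sigma\bx}\sum_{|S|=k-1}x_{S^c}\prod_{i\in S}y(tx_i),
\end{equation}
and therefore
\begin{equation}\label{score}
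t\,f'(t)/f(t)=V(t\bx)-t\,\Sigma\bx .
\end{equation}
The likelihood ratio order is thus a statement about $V$. We study $V$ at the vertices
of a cube, then inside it, and then outside it. Fix $0<a<b$. Let $\bm z_j$ be a vector
with $j$ coordinates equal to $b$ and $n-j$ equal to $a$. Let $\mu_j$ be the expected
number of indices in $S$ with coordinate $b$ when $\bx=\bm z_j$. Then
\begin{equation}\label{vertex}
V(\bm z_j)=(k-1-\mu_j)\,v(a)+\mu_j\,v(b).
\end{equation}

\begin{lemma}\label{mu}
The sequence $\mu_0,\ldots,\mu_n$ is concave, with $\mu_0=0$, $\mu_n=k-1$ and all
increments in $[0,1]$.
\end{lemma}

\begin{proof}
Take $n$ positions: $k-1$ for $S$, one for $J$, and $n-k$ others. Give component $i$ the
weight $y_i$, $x_i$ or $1$, respectively, in these three kinds of position. Assign the
components to the positions bijectively, with probability proportional to the product
of the weights. This produces the law (\ref{law}). When $\bx=\bm z_j$, the positions
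occupied by the components with coordinate $b$ form the set $B_j$ of Lemma \ref{incl},
where the three kinds of position have weights $y(b)/y(a)\ge b/a\ge1$. Hence
$\mu_j=(k-1)P(1\in B_j)$ is concave. Its first increment is $\mu_1\le1$, and its last
is $k-1-\mu_{n-1}\ge0$.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{inner}
For $0\le g<1$, the maximum of $V(\bx)-g\,\Sigma\bx$ over $[a,b]^n$ is attained at a
vertex.
\end{lemma}

\begin{proof}
Suppose that a maximizer $\bx$ is not a vertex. Number the coordinates so that $x=x_n$
is the \emph{largest} of those lying in $(a,b)$. Then
\begin{equation}\label{gap}
x_i\le x\quad\text{or}\quad x_i=b,\qquad i=1,\ldots,n-1 .
\end{equation}

\emph{Step 1: dependence on the last coordinate.} With subsets and complements taken in
$[n-1]$, let
\[
Z_0=\sum_{|S|=k-1}y^Sx_{S^c},\qquad Z_1=\sum_{|S|=k-1}y^S,\qquad
Z_2=\sum_{|S|=k-2}y^Sx_{S^c}.
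\]
These sums correspond to the events $n\notin T$, $n=J$ and $n\in S$. Let $M_0,M_1,M_2$
be the averages of $v_S$ weighted by their terms. (If $k=n$, then $Z_0=0$ and we put
$M_0=M_1$.) Set
\[
\eta=Z_0/Z_1\ge0,\qquad\rho=Z_2/Z_1>0,\qquad\sigma=M_1-M_0,\qquad\beta=M_1-M_2 .
\]
Then
\[
V(x_1,\ldots,x_{n-1},\xi)=M_1+
\frac{-\sigma\eta+\rho\,y(\xi)\,(v(\xi)-\beta)}{\eta+\xi+\rho\,y(\xi)} .
\]
Define $c$ by $V(\bx)=M_1+gx+c$, and for real $\xi$ let
\[
N(\xi)=-\sigma\eta+\rho\big(\xi e^\xi-\beta(e^\xi-1)\big)
-(g\xi+c)\big(\eta+\xi+\rho(e^\xi-1)\big).
\]
By maximality, $N\le0$ on $[a,b]$ and $N(x)=0$. Hence $N'(x)=0$ and
$\nu:=-N''(x)\ge0$. The function
\begin{equation}\label{second}
e^{-\xi}N''(\xi)=\rho\big[(1-g)(\xi+2)-\beta-c\big]-2ge^{-\xi}
\end{equation}
is strictly increasing, so $N$ is strictly concave on $[0,x]$. It follows that
$N(0)=-\eta(\sigma+c)<0$. Thus $\eta>0$, so that $k<n$, and
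\begin{equation}\label{csigma}
-c<\sigma .
\end{equation}
With $R=\rho e^x$, the equations $N''(x)=-\nu$ and $N'(x)=0$ give
\begin{align}
R(\beta+c)&=R(1-g)(x+2)+\nu-2g,\label{E1}\\
-c&=R(1-g)+\nu-2g+g(\eta+2x-\rho).\label{E2}
\end{align}

\emph{Step 2: two consequences of negative association.} In the rest of the proof, $u$
and $v$ stand for $u(x)$ and $v(x)$. We claim that
\begin{equation}\label{two}
\beta\le v(b)\qquad\text{and}\qquad\sigma(u+\rho)\le\rho(\beta-1).
\end{equation}
For the first inequality, take the random set $A$ of Lemma \ref{na} with $r=k-1$,
$\bm w=\bm y$ and $\bm c=(x_1,\ldots,x_{n-1},K)$. The mean of $v_{A\setminus\{n\}}$
given $n\in A$ is $M_2$. Its mean given $n\notin A$ tends to $M_1$ as $K\to\infty$. By
(N2), the second mean exceeds the first by $Ev_I\le v(b)$.

For the second inequality, apply (N2) to $T$, obtaining $T'$ and $I$. Put $U=u_{T'}$
and $m=U^{-1}\sum_{j\in T'}u_jv_j$, so that $1\le m\le v(b)$. For $i\notin T'$, the
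conditional mean of $v_S=v_T-v_J$ on the event $T=T'\cup\{i\}$ is
\[
v_{T'}+\frac{U(v_i-m)}{u_i+U}.
\]
On the other hand, $E[v_S\mid n\in T]=M_1+\rho(v-\beta)/(u+\rho)$ and
$E[v_S\mid n\notin T]=M_1-\sigma$. Subtracting,
\begin{equation}\label{couple}
\frac{\rho(v-\beta)}{u+\rho}+\sigma
=E\left[\frac{U(v-m)}{u+U}-\frac{U(v_I-m)}{u_I+U}\right].
\end{equation}
Now (\ref{gap}) implies
\[
\frac{v_I-m}{u_I+U}\ \ge\ \frac{1-m}{u+U}.
\]
Indeed, if $x_I=b$, the left side is nonnegative and the right side is not positive. If
$x_I\le x$, use $v_I\ge1$, $u_I\ge u$ and $1-m\le0$. Consequently (\ref{couple}) is at
most
\[
(v-1)\,E\frac{U}{u+U}=(v-1)\,P(n\in S\mid n\in T)=\frac{\rho(v-1)}{u+\rho},
\]
which proves (\ref{two}).

\emph{Step 3: a bound on $g$.} By (\ref{csigma}) and (\ref{two}),
$-cu\le\rho(\beta+c-1)$. Multiplying by $e^x$ gives $-cv\le R(\beta+c)-R$. Insert
(\ref{E1}) and (\ref{E2}), and use $v\rho=uR$ and $x+1-v=1-u$. The result is
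\[
(v-1)\nu+gv\eta+gR(1-u)+2g(xv+1-v)\le R(1-g)(1-u).
\]
The first two terms are nonnegative, and $xv+1-v\ge x+1-v=1-u>0$. Therefore
\begin{equation}\label{gbound}
g(R+2)\le R(1-g),\qquad\text{that is,}\qquad g+g/R\le1/2 .
\end{equation}

\emph{Step 4: comparison with the endpoint $b$.} Let $d=b-x$, $D=e^d-1-d$ and
$\kappa=d^2/D$. Then
\[
\int_0^d(d-s)e^s\,ds=D,\qquad\int_0^d(d-s)se^s\,ds=(d+\kappa-2)D>0,\qquad
\int_0^d(d-s)\,ds=\frac{\kappa D}2 .
\]
By (\ref{second}), $N''(x+s)=e^s[2g-\nu+R(1-g)s]-2g$. So the inequality
$N(b)=\int_0^d(d-s)N''(x+s)\,ds\le0$ reads
\begin{equation}\label{nubound}
\nu\ge R(1-g)(d+\kappa-2)+g(2-\kappa).
\end{equation}
From (\ref{E1}), (\ref{nubound}) and (\ref{gbound}),
\[
\beta+c\ge(1-g)b+\kappa\,(1-g-g/R)\ge(1-g)b+\kappa/2 .
\]
Since $R(1-g)\ge g$, (\ref{nubound}) also gives $\nu\ge gd$. Then (\ref{E2}),
$\rho\le R$ and (\ref{gbound}) yield
\[
-c\ge\big[R(1-g)-g(R+2)\big]+\nu+gx\ge gb .
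\]
Adding the last two displays, we get $\beta\ge b+\kappa/2$. Finally,
\[
\frac2\kappa=\sum_{j\ge0}\frac{2d^j}{(j+2)!}\le\sum_{j\ge0}\frac{d^j}{(j+1)!}
=\frac1{u(d)}<\frac1{u(b)} .
\]
Hence $\beta>b+u(b)=v(b)$, which contradicts (\ref{two}).
\end{proof}

\begin{lemma}\label{outer}
Suppose that $L=\{i:x_i\le a\}$ and $H=\{i:x_i\ge b\}$ cover $[n]$, and let $q=|H|$.
Then
\[
V(\bx)\ge(k-1-\mu_q)\,\frac{v_L}{n-q}+\mu_q\,\frac{v_H}{q},
\]
where a term belonging to an empty set is omitted.
\end{lemma}

\begin{proof}
If $x_i\le x_j$, then $y_i\le y_j$ and $y_ix_j\le y_jx_i$. So exchanging $i\in S$ for
$j\notin S$ does not decrease $y^Sx_{S^c}$, and $P(i\in S)\le P(j\in S)$. Chebyshev's
sum inequality, applied within $L$ and within $H$ to $V(\bx)=\sum_iP(i\in S)v_i$, now
gives the stated bound with $\mu=E|S\cap H|$ in place of $\mu_q$. Every $v_i$ with
$i\in H$ exceeds every $v_i$ with $i\in L$, so it remains to show that $\mu\ge\mu_q$.

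Regard the $x_i$ and $y_i$ in (\ref{law}) as independent parameters. We change them in
two stages. First raise $y_i$ to $x_i/u(a)$ for $i\in L$, and lower $y_i$ to $x_i/u(b)$
for $i\in H$. The derivative of $\mu$ with respect to $\log y_i$ is
$\mathrm{Cov}(1_{\{i\in S\}},|S\cap H|)$. By negative association of $S$ this is at
most $0$ for $i\in L$. It is at least $0$ for $i\in H$, because
$|S\cap H|=k-1-|S\cap L|$. So $\mu$ does not increase.

Now $u_i=x_i/y_i$ equals $u(a)$ on $L$ and $u(b)$ on $H$. Therefore
$\mu=E\varphi(|T\cap H|)$, where
\[
\varphi(h)=h-\frac{h\,u(b)}{h\,u(b)+(k-h)\,u(a)},\qquad h=0,\ldots,k .
\]
The fraction lies in $[0,1]$, so $\varphi$ is increasing. In the second stage keep the
$u_i$ fixed, raise $x_i$ to $a$ for $i\in L$, and lower $x_i$ to $b$ for $i\in H$. As
$P(T)\propto u_T\prod_{i\in T}(x_i/u_i)$, the derivative of $\mu$ with respect to
$\log x_i$ is $\mathrm{Cov}(1_{\{i\in T\}},\varphi(|T\cap H|))$. By negative association
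of $T$, it has the same signs as in the first stage. Again $\mu$ does not increase, and
its final value is $\mu_q$.
\end{proof}

\section{Main results}\label{sec:main}

Throughout this section the two systems have independent Weibull components with the
same shape $\alpha$, and scale vectors $\bl,\bt\in(0,\infty)^n$. We begin with the
reverse hazard rate order, for which weak majorization is enough.

\begin{theorem}\label{rh}
Let $0<\alpha\le1$. If $\bl\preceq^w\bt$, then
$X^\lambda_{k:n}\le_{rh}X^\theta_{k:n}$ for $k=1,\ldots,n$.
\end{theorem}

\begin{proof}
By (\ref{power}) we may take $\alpha=1$. The case $k=1$ is clear, so let $k\ge2$. For
rates $\bx$, write $y_i=y(tx_i)$ in this proof. The distribution function is
$F=e^{-t\Sigma\bx}G$ with $G=\sum_{j\ge k}e_j(\bm y)$, and
\[
\partial\log F/\partial x_i=t\,e_{k-1}(\bm y_{-i})/G .
\]
By Theorem 3.A.8 of Marshall et al.\ (2011), it suffices to show that
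$r=\partial\log F/\partial t$ is decreasing and Schur-convex in $\bx$. Each $y_i/t$ is
increasing in $t$. Hence, for any subvector of $\bm y$ of length at least $l$,
\begin{equation}\label{ratio}
e_j\big/\big(t^{j-l}e_l\big)\ \text{ is increasing in } t,\qquad j\ge l .
\end{equation}

With the $e_j$ evaluated at $\bm y_{-1}$,
\[
\frac{G}{t\,e_{k-1}}=\frac{y_1}t+(1+y_1)\sum_{j\ge k}\frac{e_j}{t\,e_{k-1}} .
\]
This is increasing in $t$ by (\ref{ratio}), so $\partial r/\partial x_1\le0$.

Next let $x_1<x_2$, and evaluate the $e_j$ at $(y_3,\ldots,y_n)$. Then
\begin{equation}\label{schur}
\Big(\frac{\partial}{\partial x_1}-\frac{\partial}{\partial x_2}\Big)\log F
=\frac{t(y_2-y_1)e_{k-2}}{G}
=\Big(\frac{u(tx_1)}{x_1}-\frac{u(tx_2)}{x_2}\Big)\frac{y_1y_2e_{k-2}}{G}.
\end{equation}
The first factor on the right is positive, and its derivative in $t$ is
$u'(tx_1)-u'(tx_2)\le0$. The reciprocal of the second factor is
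\[
1+\Big(1+\frac1{y_1}+\frac1{y_2}\Big)\frac{e_{k-1}}{e_{k-2}}
+\Big(1+\frac1{y_1}\Big)\Big(1+\frac1{y_2}\Big)\sum_{j\ge k}\frac{e_j}{e_{k-2}} .
\]
It is increasing by (\ref{ratio}), because $t(1/2+1/y_i)=(t/2)\coth(tx_i/2)$ and
$t(1+1/y_i)=v(tx_i)/x_i$ are increasing. So (\ref{schur}) decreases in $t$. This means
$\partial r/\partial x_1\le\partial r/\partial x_2$, which is Schur's condition.
\end{proof}

Theorem \ref{rh} strengthens the theorem of Pledger and Proschan (1971). Its case $k=n$
is Theorem 4.1 of Torrado and Kochar (2015). We now come to the likelihood ratio order.

\begin{theorem}\label{main}
Let $\alpha>0$ and let $\bl$ be nested in $\bt$. The following are equivalent:
\begin{itemize}
\item[(i)] $\sum_{i=1}^n\theta_i^\alpha\le\sum_{i=1}^n\lambda_i^\alpha$;
\item[(ii)] $X^\lambda_{k:n}\le_{lr}X^\theta_{k:n}$ for every $k=1,\ldots,n$;
\item[(iii)] $X^\lambda_{n:n}\le_{rh}X^\theta_{n:n}$.
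\end{itemize}
\end{theorem}

\begin{proof}
We may take $\alpha=1$. Clearly (ii) implies (iii). Also (iii) implies (i), since
$r^\lambda_{n:n}(t)=n/t-\Sigma\bl/2+O(t)$ as $t\to0$.

Assume (i). The minima are exponential with rates $\Sigma\bl$ and $\Sigma\bt$, which
settles $k=1$. Let $k\ge2$. The hypotheses are unchanged when both vectors are
multiplied by $t$. By (\ref{score}), it is therefore enough to prove
\begin{equation}\label{goal}
V(\bl)-\Sigma\bl\le V(\bt)-\Sigma\bt .
\end{equation}
Choose $0<a<b$ such that $\bl\in[a,b]^n$ and no $\theta_i$ lies in $(a,b)$. We can take
$a=\lambda_{(1)}$, and $b=\lambda_{(n)}$ unless $\bl$ is constant, in which case any $b$
slightly larger than $a$ will do. Let $L=\{i:\theta_i\le a\}$, $H=\{i:\theta_i\ge b\}$
and $q=|H|$. By Lemma \ref{mu} there is $\delta\in[0,1]$ with
\begin{equation}\label{support}
\mu_j\le\mu_q+\delta(j-q),\qquad j=0,\ldots,n .
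\end{equation}
Put $s=(v(b)-v(a))/(b-a)\in(0,1)$ and $g=s\delta\in[0,1)$. By (\ref{vertex}) and
(\ref{support}), $V(\bm z_j)-g\Sigma\bm z_j$ is largest at $j=q$. Lemma \ref{inner} then
gives
\begin{equation}\label{left}
V(\bl)-g\,\Sigma\bl\le V(\bm z_q)-g\,\Sigma\bm z_q .
\end{equation}

Since $v$ is convex, $v(\theta_i)\ge v(a)-s(a-\theta_i)$ for $i\in L$ and
$v(\theta_i)\ge v(b)+s(\theta_i-b)$ for $i\in H$. Taking $j=n$ and $j=0$ in
(\ref{support}) gives $k-1-\mu_q\le\delta(n-q)$ and $\mu_q\ge\delta q$. Hence Lemma
\ref{outer} and (\ref{vertex}) yield
\[
V(\bt)\ge V(\bm z_q)-g\sum_{i\in L}(a-\theta_i)+g\sum_{i\in H}(\theta_i-b)
=V(\bm z_q)+g\,(\Sigma\bt-\Sigma\bm z_q).
\]
Together with (\ref{left}) and (i), this shows that
$V(\bl)-V(\bt)\le g(\Sigma\bl-\Sigma\bt)\le\Sigma\bl-\Sigma\bt$, which is (\ref{goal}).
\end{proof}

In view of (\ref{power}), we obtain the following.

\begin{corollary}\label{cor}
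Let $0<\alpha\le1$. If $\bl\preceq^w\bt$ and $\bl$ is nested in $\bt$, then
$X^\lambda_{k:n}\le_{lr}X^\theta_{k:n}$ for $k=1,\ldots,n$.
\end{corollary}

For instance, the corollary applies to $\bl=(3,4,5,6,7)$ and $\bt=(1,2,2.5,9,10.5)$. The
likelihood ratio comparisons of Torrado and Kochar (2015), namely their Theorems 4.4,
4.7, 4.9, 4.11 and 4.13, all concern nested vectors with at most two values each, and
follow from the case $k=n$ of Theorem \ref{main}. Their Example 4.5, with $\alpha=2$,
violates (i). Note that we do not claim (i) to be necessary for a single $k$ with
$1<k<n$.

Torrado and Kochar asked whether majorization alone suffices for parallel systems when
$n>2$. It does not, for any $\alpha\le1$, and their multiple-outlier model marks the
exact boundary. Moreover, that model is needed for only one of the two systems.

\begin{theorem}\label{outlier}
Let $0<\alpha\le1$ and fix $\bt$. The following are equivalent:
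\begin{itemize}
\item[(i)] $\bt$ takes at most two distinct values;
\item[(ii)] $X^\lambda_{k:n}\le_{lr}X^\theta_{k:n}$ for every $\bl\preceq^m\bt$ and
every $k$;
\item[(iii)] $X^\lambda_{n:n}\le_{lr}X^\theta_{n:n}$ for every $\bl\preceq^m\bt$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\bl\preceq^m\bt$, then all the $\lambda_i$ lie in $[\theta_{(1)},\theta_{(n)}]$.
Under (i), $\bl$ is thus nested in $\bt$, and Corollary \ref{cor} gives (ii). Clearly
(ii) implies (iii).

If (i) fails, choose $\theta_{(1)}<\theta_i<\theta_j$, and obtain $\bl$ from $\bt$ by
replacing both $\theta_i$ and $\theta_j$ by their average. The smallest parameter and its
multiplicity are unchanged, so $\ell_n(t)\to1$ as $t\to\infty$. If $\ell_n$ were
increasing, we would have $f^\theta_{n:n}\le f^\lambda_{n:n}$, and the two densities would
coincide. But $\ell_n(0+)=\prod_l(\theta_l/\lambda_l)^\alpha<1$.
\end{proof}

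For parallel systems, nesting can be relaxed. It is enough that every component which is
improved becomes at least as good as the best original one:
\begin{equation}\label{half}
\text{there is no } i \text{ with }\ \lambda_{(1)}<\theta_{(i)}<\lambda_{(i)} .
\end{equation}
Here we follow the route of Torrado and Kochar (2015), through
$\ell_n=(F^\theta_{n:n}/F^\lambda_{n:n})(r^\theta_{n:n}/r^\lambda_{n:n})$. Let
$U(\bx)=\sum_iu(x_i)$ and $m(\bx)=\sum_iu(x_i)v(x_i)/U(\bx)$. For $\alpha=1$,
\begin{equation}\label{Um}
t\,r^x_{n:n}(t)=U(t\bx),\qquad t\,\frac{d}{dt}\log U(t\bx)=1-m(t\bx).
\end{equation}

\begin{theorem}\label{par}
Let $\alpha>0$ and assume (\ref{half}). Then $X^\lambda_{n:n}\le_{lr}X^\theta_{n:n}$ if
and only if $\sum_i\theta_i^\alpha\le\sum_i\lambda_i^\alpha$.
\end{theorem}

\begin{proof}
Necessity follows as in Theorem \ref{main}. For sufficiency, take $\alpha=1$, and let
$\bl\ne\bt$ be arranged increasingly. Let $p$ be the largest index with
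$\theta_p<\lambda_p$. Then $\theta_i\le\lambda_1$ for $i\le p$, and
$\theta_i\ge\lambda_i$ for $i>p$. Since $\Sigma\bt\le\Sigma\bl$, we have
$\bl\preceq^w\bt$, so $F^\theta_{n:n}/F^\lambda_{n:n}$ is increasing by Theorem \ref{rh}.
By (\ref{Um}) and scaling, it remains to show that $m(\bt)\le m(\bl)$.

Put $c=m(\bl)\ge v(\lambda_1)$, so that $\sum_i\phi_c(\lambda_i)=0$, and let
$\gamma=\max\{\phi_c'(\lambda_p),0\}$. We claim that
\[
\phi_c(\theta_i)-\phi_c(\lambda_i)\le\gamma(\theta_i-\lambda_i),\qquad i=1,\ldots,n .
\]
There are three cases, each covered by Lemma \ref{phi}. If $i>p$, use $\phi_c'\le\gamma$
on $[\lambda_p,\infty)$. If $i\le p$ and $\lambda_i\le t_c$, use $\phi_c'\ge\gamma$ on
$(0,\lambda_i]$. If $i\le p$ and $\lambda_i>t_c$, then $\gamma=0$ and
$\phi_c(\theta_i)\le0<\phi_c(\lambda_i)$. Summing over $i$ gives
$\sum_i\phi_c(\theta_i)\le0$, that is, $m(\bt)\le c$.
\end{proof}

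The sufficient conditions of Wang and Zhao (2016) and Wang and Cheng (2022) may overlap
with (\ref{half}). The interest of (\ref{half}), and of nesting, is that neither can be
weakened as a condition on the arrangement.

\begin{theorem}\label{class}
Let $0<\alpha\le1$. Fix an arrangement of $2n$ distinct parameters, and suppose that the
set $\mathcal P$ of pairs $\bl\preceq^m\bt$ with this arrangement is not empty.
\begin{itemize}
\item[(a)] $X^\lambda_{k:n}\le_{lr}X^\theta_{k:n}$ for all $k$ and all pairs in
$\mathcal P$ if and only if the arrangement is nested.
\item[(b)] $X^\lambda_{n:n}\le_{lr}X^\theta_{n:n}$ for all pairs in $\mathcal P$ if and
only if the arrangement satisfies (\ref{half}).
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency follows from Corollary \ref{cor}, Theorem \ref{par} and (\ref{power}).

For necessity, let $\bm s\preceq^m\bm s^*$ be real vectors with the given arrangement. For
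small $h>0$, the parameters $1+hs_l$ and $1+hs_l^*$ form a pair in $\mathcal P$. Fix
$\tau>0$ and let $t^\alpha=\tau/(\alpha h)$. As $h\to0$ we have $t\to\infty$ and
$((1+hs_l)t)^\alpha=t^\alpha+\tau s_l+o(1)$. Hence (\ref{dens}) and
$\Sigma\bm s=\Sigma\bm s^*$ give
\[
\ell_n(t)\to Q(\tau),\qquad\ell_2(t)\to Q(-\tau),\qquad\text{where}\quad
Q(\tau)=\frac{\sum_le^{-\tau s_l^*}}{\sum_le^{-\tau s_l}} .
\]
So the order fails somewhere in $\mathcal P$ for $k=n$ if $Q(\tau)$ is not increasing in
$\tau>0$, and for $k=2$ if $Q(-\tau)$ is not.

Take $(\bl,\bt)\in\mathcal P$, arranged increasingly, and suppose first that
$\lambda_1<\theta_i<\lambda_i$ for some $i$. By majorization $\theta_n$ is the largest of
all $2n$ parameters, so $i<n$. Let $j$ be the number of coordinates of $\bl$ below
$\theta_i$; then $1\le j<i$. For $0<\varepsilon<1$ put
\[
\bm s=(\underbrace{0,\ldots,0}_{j},\underbrace{1,\ldots,1}_{n-j}),\qquad
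\bm s^*=(\underbrace{0,\ldots,0}_{i-1},\,\varepsilon,\,
\underbrace{1,\ldots,1}_{n-i-1},\ i-j+1-\varepsilon).
\]
The sums are equal and $s_l^*\le s_l$ for $l<n$, so $\bm s\preceq^m\bm s^*$. Here
$Q(\infty)=(i-1)/j$, whereas $Q(\varepsilon^{-1/2})\to i/j$ as $\varepsilon\to0$. Thus $Q$
is not increasing when $\varepsilon$ is small. The pair $(\bm s,\bm s^*)$ has ties, but it
is the image of $(\bl,\bt)$ under an increasing map of the $2n$ values. So for every
$\omega>0$ we have $\bm s+\omega\bl\preceq^m\bm s^*+\omega\bt$, and this pair has the given
arrangement. For small $\omega$ its function $Q$ is still not increasing. This proves (b).

If the arrangement is not nested, then $\lambda_1<\theta_i<\lambda_n$ for some $i$. The
case $\theta_i<\lambda_i$ has just been treated. If $\theta_i>\lambda_i$, the pair
$-\bl\preceq^m-\bt$ violates (\ref{half}). Apply to it the construction above, which did
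not use positivity, and change signs again. We obtain a real pair with the given
arrangement for which $Q(-\tau)$ is not increasing, so the order fails for $k=2$. This
proves (a).
\end{proof}

\begin{example}
Let $0<\alpha\le1$. For $n=2$, majorization allows only the arrangement
$\theta\lambda\lambda\theta$, which is nested. For $n=3$ it allows four. Under
$\theta\theta\lambda\lambda\lambda\theta$ and $\theta\lambda\lambda\lambda\theta\theta$,
all three order statistics are likelihood ratio ordered. Under
$\theta\lambda\lambda\theta\lambda\theta$ the parallel systems are ordered, but the
$2$-out-of-$3$ systems need not be. Under $\theta\lambda\theta\lambda\lambda\theta$ the
parallel systems need not be ordered.
\end{example}

Our last result measures how badly the order can fail for parallel systems.

\begin{theorem}\label{drop}
Let $0<\alpha\le1$ and $\bl\preceq^m\bt$. Suppose that $\bt$ is not constant, and that its
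smallest and largest values occur $p$ and $q$ times. Then
\[
\ell_n(s)\le\frac{n-q}{p}\,\ell_n(t)\le(n-1)\,\ell_n(t),\qquad0<s<t .
\]
For given $\alpha$, $n$, $p$ and $q$, the factor $(n-q)/p$ cannot be reduced.
\end{theorem}

\begin{proof}
Pass to the rates $\lambda_i^\alpha$ and $\theta_i^\alpha$, and denote them again by $\bl$
and $\bt$. With $a=\theta_{(1)}$ and $b=\theta_{(n)}$, we have $\bl\preceq^w\bt$,
$\bl\in[a,b]^n$ and $\sum_i(\lambda_i-a)\ge q(b-a)$. Let $\bt'$ be $\bt$ without its $q$
largest coordinates, and put $\chi(t)=U(t\bt')/u(ta)$. By (\ref{Um}), $\chi$ is
decreasing, with limits $n-q$ at $0$ and $p$ at $\infty$. So it suffices to show that
$\ell_n/\chi$ is increasing. By Theorem \ref{rh}, (\ref{Um}) and scaling, this will follow
from
\[
m(\bl)-v(a)\ge m(\bt)-m(\bt').
\]
Let $\phi=\phi_{v(a)}$. As $\phi(a)=0$, Lemma \ref{phi} shows that $\phi(x)/(x-a)$ is
positive and decreasing for $x>a$. Hence $\sum_i\phi(\lambda_i)\ge q\phi(b)$. Also
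$U(\bl)\le U(\bt)$, because $u$ is decreasing and convex, and $m(\bt')\ge v(a)$. Therefore
\[
m(\bl)-v(a)=\frac{\sum_i\phi(\lambda_i)}{U(\bl)}\ge\frac{q\phi(b)}{U(\bt)}
\ge\frac{q\,u(b)\,(v(b)-m(\bt'))}{U(\bt)}=m(\bt)-m(\bt').
\]

If $p+q=n$ the factor is $1$, and is clearly sharp. Otherwise take the scale vectors
\[
\bl=(\underbrace{1,\ldots,1}_{p},\underbrace{2,\ldots,2}_{n-p}),\qquad
\bt=(\underbrace{1,\ldots,1}_{p},
\underbrace{1+\varepsilon,\ldots,1+\varepsilon}_{n-p-q},\underbrace{K,\ldots,K}_{q}),
\]
where $0<\varepsilon<1$ and $K>2$ makes the sums equal. Then $\bl\preceq^m\bt$ and
$\ell_n(\infty)=1$, while $\ell_n(\varepsilon^{-1/(2\alpha)})\to(n-q)/p$ as
$\varepsilon\to0$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Balakrishnan, N. and Zhao, P. (2013). Ordering properties of order statistics from
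heterogeneous populations: a review with an emphasis on some recent developments.
\emph{Probab. Engrg. Inform. Sci.} 27, 403--443.
\item Boland, P. J., El-Neweihi, E. and Proschan, F. (1994). Applications of the hazard
rate ordering in reliability and order statistics. \emph{J. Appl. Probab.} 31, 180--192.
\item Borcea, J., Br\"and\'en, P. and Liggett, T. M. (2009). Negative dependence and the
geometry of polynomials. \emph{J. Amer. Math. Soc.} 22, 521--567.
\item Dykstra, R., Kochar, S. C. and Rojo, J. (1997). Stochastic comparisons of parallel
systems of heterogeneous exponential components. \emph{J. Statist. Plann. Inference} 65,
203--211.
\item Khaledi, B.-E. and Kochar, S. C. (2006). Weibull distribution: some stochastic
comparisons results. \emph{J. Statist. Plann. Inference} 136, 3121--3129.
\item Khare, A. and Tao, T. (2021). On the sign patterns of entrywise positivity
preservers in fixed dimension. \emph{Amer. J. Math.} 143, 1863--1929.
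\item Kochar, S. C. (2012). Stochastic comparisons of order statistics and spacings: a
review. \emph{ISRN Probab. Statist.}, Article 839473.
\item Kochar, S. C. and Torrado, N. (2015). On stochastic comparisons of largest order
statistics in the scale model. \emph{Comm. Statist. Theory Methods} 44; arXiv:1506.03258.
\item Kochar, S. C. and Xu, M. (2007). Stochastic comparisons of parallel systems when
components have proportional hazard rates. \emph{Probab. Engrg. Inform. Sci.} 21,
597--609.
\item Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of
Majorization and Its Applications}, 2nd edn. Springer, New York.
\item Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings
from heterogeneous distributions. In \emph{Optimizing Methods in Statistics}, Academic
Press, New York, 89--113.
\item Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer, New
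York.
\item Strassen, V. (1965). The existence of probability measures with given marginals.
\emph{Ann. Math. Statist.} 36, 423--439.
\item Torrado, N. and Kochar, S. C. (2015). Stochastic order relations among parallel
systems from Weibull distributions. \emph{J. Appl. Probab.} 52, 102--116. Statements are
cited by their numbers in arXiv:1405.4270.
\item Wang, J. and Cheng, B. (2022). Likelihood ratio ordering for parallel systems with
exponential components. \emph{Comm. Statist. Theory Methods} 51, 6741--6759.
\item Wang, J. and Zhao, P. (2016). On likelihood ratio ordering of parallel systems with
exponential components. \emph{Math. Methods Statist.} 25, 145--150.
\item Yu, Y. (2016). On stochastic comparisons of order statistics from heterogeneous
exponential samples. arXiv:1607.06564.
\item Zhao, P. and Balakrishnan, N. (2012). Stochastic comparisons of largest order
statistics from multiple-outlier exponential models. \emph{Probab. Engrg. Inform. Sci.}
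26, 159--182.
\item Zhao, P., Li, X. and Balakrishnan, N. (2009). Likelihood ratio order of the second
order statistic from independent heterogeneous exponential random variables.
\emph{J. Multivariate Anal.} 100, 952--962.
\end{list}

\end{document}
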